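# Temporal Autocorrelation-Based Beamforming with Nearly as Many Sensors as Time Instants

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal autocorrelation-based beamformer (TAB) maps brain activity from magnetoencephalography (MEG) data. For $n$ sensors and $J$ time instants, Zhang and Su (2015) proved its consistency when the sources are uncorrelated and $J\gg n^4\log n$. We determine the sample size needed when the sample covariance is used without thresholding and the orientation maximizes the index. We consider a fixed number of separated, possibly correlated, non-white sources of bounded kurtosis, in noise that has finite variance and is exchangeable in time. As $n$ and $J-n$ diverge, the index is attenuated by the factor $(1-n/J)^2$. Removing this factor gives relative error $O_p\{1/n+\sqrt J/(J-n)\}$ whenever $J-n\gg\sqrt n$. If the spatial noise covariance is unknown and may be ill-conditioned, no estimator improves this rate or this threshold. For Gaussian noise we also obtain a bound uniform over the grid and chi-square limits. For spatially white, light-tailed mixing noise, the original orientation rule gives consistency when $J$ exceeds $n$ by a polylogarithmic factor.

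*Some key words:* MEG neuroimaging; Beamforming; Temporal autocorrelations; Minimax rate; Random permutations.

## 1 Introduction

An MEG device records the magnetic fields of neuronal currents at a few hundred sensors. A minimum variance beamformer estimates the current at a voxel by a weighted sum of these records, with weights derived from the inverse sensor covariance (Van Veen et al., 1997). Synthetic Aperture Magnetometry (SAM) scores the voxel by the normalized power of this sum (Robinson and Vrba, 1998). The TAB of Zhang and Su (2015) scores it by the statistic of Ljung and Box (1978), so that a voxel emitting only white noise receives a low score. The purpose of this paper is to find how long the record must be for that score to be reliable.

Earlier work falls into two groups. The first treats thresholded sensor covariances. Zhang et al. (2014) and Zhang and Liu (2015) studied power indices. For the TAB, Theorem 2 of Zhang and Su (2015) states that, if $n^2\sqrt{\log(n)/J}\to0$, then at a source $r_j$
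$$
\mathrm{TAB}(r_j)/\mathrm{LT}(r_j)=1+O_p\big(1/n+a_{nq}^{-2}+n^2\sqrt{\log(n)/J}\big). \tag{1.1}
$$
Here LT is the index of the underlying time-course and $a_{nq}$ measures source separation.

The second group concerns finite-sample losses of adaptive filters. For Gaussian data, a loss factor close to $1-n/J$ is classical for the output power (Capon and Goodman, 1970) and for the signal-to-noise ratio (Reed et al., 1974). Brookes et al. (2008) examined the loss of power in MEG. Rubio et al. (2012) gave a limit law for the signal-to-noise ratio under diagonal loading, and Cheng et al. (2026) gave local minimax bounds for its loss in fixed dimension. These results do not concern the autocorrelations of the output. In regression, Yin (2019) studied the related problem of testing residuals for serial correlation.

Three issues remain. Firstly, the last term of (1.1) is in the thousands for an array of 184 sensors and a record of 500 instants. Secondly, (1.1) has no matching lower bound. Thirdly, it assumes uncorrelated sources and spatially white sensor noise.

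We address these issues for the unthresholded covariance, with the numbers of sources and lags fixed. The conditions are stated in the Appendix. For separated non-white sources, with $n\to\infty$ and $J-n\to\infty$, the results are as follows.

- Let the sources have bounded kurtosis, the noise be exchangeable in time with finite variance, and the orientation maximize the index. Then $\mathrm{TAB}/\mathrm{LT}=(1-n/J)^2+o_p(1)$. If $J-n\gg\sqrt n$, the corrected index has relative error $O_p\{1/n+\sqrt J/(J-n)\}$ (Theorem 1). For correlated sources, the target is the index of the residual of one time-course on the others.
- For independent Gaussian noise vectors, the attenuation law holds uniformly over a grid of $p$ voxels if $\log p\ll J-n$. When $J-n$ is of order $\sqrt n$, the index has a noncentral chi-square limit (Theorem 2).
- With an unrestricted spatial noise covariance, the rate and the threshold in Theorem 1 are minimax optimal, already for one Gaussian source (Theorem 3).
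- Under whiteness, tail and mixing conditions of the type used by Zhang and Su, and with their orientation rule, the relative error is $O_p(1/n+n/J)$ once $J/n$ dominates a power of $\log J$ (Theorem 4).

Several tools are borrowed. The decomposition of the filter is that of Griffiths and Jim (1982). The expansion of permutation moments in graph sums follows the approach of Male (2020); see also Mingo and Speicher (2012). The lower bound removes regression coefficients by a flat prior, as in Harville (1974). It then uses the quadratic loss of covariance information under random projection, an effect known from Azizyan et al. (2018).

Section 2 defines the indices, Section 3 evaluates the attenuation, and Section 4 discusses limitations. The theorems are stated in the Appendix and proved in the supplementary materials that follow it.

## 2 Methodology

The sensor vector at time $t$ is
$$
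\mathbf Y(t)=\sum_{j=1}^q x_j\beta_j(t)+\varepsilon(t),\qquad 1\le t\le J,
$$
where $X=(x_1,\dots,x_q)$ has rank $q<n$. Each voxel $r$ has a known space $\mathcal L_r\subset\mathbb R^n$ of dimension at most three. This is the column space of its lead field matrix, or a line if the orientation is known. The sources occupy distinct voxels $r_j$, and $x_j\in\mathcal L_{r_j}$. The covariance $\Sigma$ of $\varepsilon(t)$ is positive definite. It may include voxel-specific white noise from any number of voxels.

### 2.1 Estimation of sensor autocovariances

Let $Y$, $B$ and $E$ be the $J$-row matrices of measurements, time-courses and noises, with column means removed. Thus $Y=BX^T+E$. Let $L_l$ be the $J\times J$ matrix with ones at the positions $(t,t+l)$ and zeros elsewhere, and put $S_l=(L_l+L_l^T)/2$. We use the sample autocovariances $\hat C(l)=Y^TS_lY/J$. Apart from end effects in the centering, they give the same quadratic forms as the choice $c_0=0$ of Zhang and Su (2015).

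### 2.2 Neuronal activity indices

For $x\ne0$, the minimum variance weight is proportional to $w=(Y^TY)^{-1}x$, and its output is $s=Yw$. Define
$$
\hat\rho(x,l)=\frac{s^TS_ls}{\|s\|^2},\qquad
\mathrm{TAB}(x)=J(J+2)\sum_{l=1}^{J_0}\frac{\hat\rho(x,l)^2}{J-l}. \tag{2.1}
$$
The original index, written $\mathrm{TAB}_{\rm sam}(r)$, evaluates (2.1) at a maximizer over $\mathcal L_r$ of the SAM index $\|s\|^2/(J\|w\|^2)$. We also consider
$$
\mathrm{TAB}_{\max}(r)=\max_{0\ne x\in\mathcal L_r}\mathrm{TAB}(x),\qquad
\mathrm{cTAB}(r)=\frac{\mathrm{TAB}_{\max}(r)}{(1-n/J)^2}.
$$
The two orientation rules agree when the orientation is known. Computing the corrected index cTAB requires neither $q$ nor $\Sigma$.

## 3 Numerical results

The table evaluates the last term of (1.1) and the single-trial attenuation factor at dimensions used by Zhang and Su (2015). Its entries are values of formulas; no simulations are reported.

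| $n$ | $J$ | $n^2\sqrt{\log(n)/J}$ | $(1-n/J)^2$ |
|---|---|---|---|
| 184 | 500 | 3458 | 0.40 |
| 184 | 1000 | 2445 | 0.67 |
| 91 | 500 | 787 | 0.67 |
| 91 | 1000 | 556 | 0.83 |

## 4 Discussion and conclusion

The attenuation factor is common to all voxels, so correcting it does not move the peaks of a map. It matters when the value of the index is interpreted, or when records of different lengths are compared.

The results have three main limitations. They do not cover positive thresholds, temporally colored sensor noise, or linearly dependent time-courses. The threshold $J-n\gg\sqrt n$ is attained for exchangeable noise, whereas the result for mixing noise loses logarithmic factors. Finally, the lower bound uses ill-conditioned noise covariances. If the noise is known to be spatially white, the bound applies only to invariant estimators, and regularized filters may do better.

## Appendix: Theoretical analysis

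Throughout, $q$ and $J_0$ are fixed, while $n$, the lead fields and the distributions may vary with $J$. Norms are Euclidean or spectral.

Let $\Gamma=B^TB/J$ be nonsingular, and let $e_j$ be the $j$th coordinate vector. Then $B\Gamma^{-1}e_j$ is proportional to the residual of $\beta_j$ after regression on the other time-courses. Let $\rho_j(l)$ be its sample autocorrelations, and set
$$
\mathrm{LT}(r_j)=J(J+2)\sum_{l=1}^{J_0}\rho_j(l)^2/(J-l).
$$
Suppose the sources are non-white and uncorrelated, with sample second moments within $O_p(\delta_J)$ of their limits. Then this target equals that of Zhang and Su up to a factor $1+O_p(\delta_J)$.

We measure separation by one number per voxel. Put $\mathcal H_r=\mathcal L_r$ at a non-source voxel, and $\mathcal H_{r_j}=\mathcal L_{r_j}\cap x_j^\perp$. Let $\omega_r$ be the smallest constant such that
$$
a^T\Gamma^{-1}a\le\omega_r\,(Xa+h)^T\Sigma^{-1}(Xa+h)\quad\text{for all }a\in\mathbb R^q,\ h\in\mathcal H_r. \tag{A.1}
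$$
Let $\omega\le\omega_r$ be the smallest constant when $h=0$. We call $r$ *separated* if $\omega_r=O(1/n)$. This holds, for example, if $\|\Sigma\|$ and $\|\Gamma^{-1}\|$ are bounded and $\|Xa+h\|^2\ge cn\|a\|^2$ for some $c>0$.

### Beamforming with known sensor autocovariances

Put $C=X\Gamma X^T+\Sigma$ and $C(l)=XB^TS_lBX^T/J$ for $l\ge1$. The ideal autocorrelation is
$$
\rho^*(x,l)=\frac{x^TC^{-1}C(l)C^{-1}x}{x^TC^{-1}x}.
$$

**Proposition 1** *We have $|\rho^*(x_j,l)-\rho_j(l)|\le3\omega$. At a non-source voxel $r$, we have $|\rho^*(x,l)|\le\omega_r$ for all nonzero $x\in\mathcal L_r$.*

The residual appears because of the known cancellation of correlated sources by minimum variance filters (Sekihara and Nagarajan, 2010).

### Beamforming with estimated sensor autocovariances

We begin with two conditions.

**(B1)** The time-courses are nonrandom, and $\liminf\mathrm{LT}(r_j)/J>0$ for each $j$. For a constant $K$, every $b$ in the column space of $B$ satisfies $J\sum_tb_t^4\le K\|b\|^4$.

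**(B2)** The vectors $\varepsilon(1),\dots,\varepsilon(J)$ are exchangeable, and $Y$ has rank $n$ almost surely.

Random sources independent of the noise are covered by conditioning, and need not be stationary. If $n<J$, condition (B2) holds for independent noise vectors with a common density.

**Theorem 1** *Assume (B1), (B2), $J-n\to\infty$ and $\omega_r=o(1-n/J)$. If $r=r_j$, then*
$$
\sqrt{\mathrm{TAB}_{\max}(r_j)/\mathrm{LT}(r_j)}=1-\frac nJ+O_p\big(\omega_r+J^{-1/2}\big).
$$
*If $r$ is not a source, then $\mathrm{TAB}_{\max}(r)/J=O_p(\omega_r^2+1/J)$.*

**Corollary 1** *Assume (B1), (B2), $n\to\infty$ and $J-n\to\infty$, and let $r_j$ be separated. Then $\mathrm{TAB}_{\max}(r_j)/\mathrm{LT}(r_j)\to1$ in probability if and only if $n/J\to0$. If $(J-n)/\sqrt n\to\infty$, then*
$$
\frac{\mathrm{cTAB}(r_j)}{\mathrm{LT}(r_j)}=1+O_p\Big(\frac1n+\frac{\sqrt J}{J-n}\Big)=1+o_p(1).
$$
*In that case, the segregation coefficient at a separated non-source voxel $r$ is*
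$$
\frac{\mathrm{cTAB}(r)}{\mathrm{cTAB}(r_j)}=O_p\Big(\frac1{n^2}+\frac J{(J-n)^2}\Big).
$$

For Gaussian noise we can describe the whole map, including voxels close to a source.

**Theorem 2** *Assume (B1), $J-n\to\infty$ and $\omega=O(1)$. Let the noise vectors be independent $N(0,\Sigma)$.*

*(a) For any grid of $p$ voxels with $\log(2p)=o(J-n)$,*
$$
\max_r\ \sup_{0\ne x\in\mathcal L_r}\ \max_{1\le l\le J_0}\big|\hat\rho(x,l)-(1-n/J)\rho^*(x,l)\big|=O_p\big(\sqrt{\log(2p)/J}\big).
$$
*Suppose also that the grid contains the sources, that $\sqrt{J\log(2p)}=o(J-n)$, and that $\omega_r\to0$ uniformly over the non-source voxels. Then, with probability tending to one, the $q$ largest values of $\mathrm{TAB}_{\max}$ occur at the sources.*

*(b) At a non-source voxel with $\omega_r=o(J^{-1/2})$, and for nonrandom nonzero $x\in\mathcal L_r$, the index $\mathrm{TAB}(x)$ converges in law to $\chi^2_{J_0}$.*

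*(c) If $(J-n)/\sqrt J\to\nu<\infty$, $\omega\to0$ and $\mathrm{LT}(r_j)/J\to\psi^2$, then $\mathrm{TAB}(x_j)$ converges in law to $\chi^2_{J_0}$ with noncentrality $\nu^2\psi^2$.*

For the lower bound, fix $\bar\omega\in(0,1]$ and a known vector $x_1\ne0$. Let $\mathcal P$ consist of the following one-source models. The time-course is a centered Gaussian MA(1) process with variance in $[1,3/2]$ and lag-one autocorrelation $\rho\in[1/6,1/3]$. The noise vectors are independent $N(0,\Sigma)$, independent of the source, with $(x_1^T\Sigma^{-1}x_1)^{-1}\le\bar\omega$. The target is the population index $\mathrm{LT}_\infty=J(J+2)\rho^2/(J-1)$.

**Theorem 3** *There is an absolute constant $c>0$ such that, for all $n,J\ge2$ and every estimator $\hat T$,*
$$
\sup_{\mathcal P}\Pr\left(\Big|\frac{\hat T}{\mathrm{LT}_\infty}-1\Big|\ge c\min\Big\{1,\ \bar\omega+\frac{\sqrt J}{(J-n)_+}\Big\}\right)\ge\frac13 .
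$$
*If $\hat T$ is invariant under all invertible linear maps of the sensor space that fix $x_1$, the supremum may be restricted to $\Sigma$ proportional to $I_n$.*

**Remark 1** Over $\mathcal P$, condition (B1) holds with probability tending to one, and $\mathrm{LT}(r_1)/\mathrm{LT}_\infty=1+O_p(J^{-1/2})$. By Theorem 2(a) and Proposition 1, cTAB therefore attains the rate in Theorem 3 whenever that rate tends to zero. The choice $\bar\omega=1/n$ gives the rate in Corollary 1.

Finally, we replace exchangeability by mixing and allow random sources.

**(B3)** The noise is strictly stationary, centered and serially uncorrelated, with $\Sigma=\sigma_0^2I_n$. Its tails and strong mixing coefficients satisfy
$$
\max_i\Pr(|\varepsilon_i(t)|>u)\le\exp(1-\tau_1u^{\kappa_1}),\qquad \alpha(k)\le\exp(-\tau_2k^{\kappa_2}).
$$
The positive constants $\sigma_0,\tau_1,\tau_2,\kappa_1,\kappa_2$ are fixed.

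**(B4)** We have $J/\mathrm{LT}(r_j)=O_p(1)$ for each $j$, and $\|E^TS_lB\Gamma^{-1/2}\|^2=O_p(nJ)$ for $0\le l\le J_0$.

Under (B3), a second moment calculation gives the last bound whenever the sources are independent of the noise. Zhang and Su impose the inequalities of (B3) on the sum of the sensor and source noises; here they concern the sensor noise.

**Theorem 4** *Put $\kappa_0=2+8/\kappa_1+6/\kappa_2$. Assume (B3), (B4), $\omega_r=o_p(1)$ and $n(\log J)^{\kappa_0}/J\to0$. Let $T$ be either $\mathrm{TAB}_{\rm sam}$ or $\mathrm{TAB}_{\max}$. If $r=r_j$, then*
$$
T(r_j)/\mathrm{LT}(r_j)=1+O_p(\omega_r+n/J).
$$
*If $r$ is not a source, then $T(r)/J=O_p\{\omega_r^2+n(\log J)^{\kappa_0}/J\}$.*

## Supplementary materials

### S.1 Notation and proof of Proposition 1

Replace $B$ by $B\Gamma^{-1/2}$ and $X$ by $X\Gamma^{1/2}$, keeping the vectors $x_j$ unchanged. Then $B^TB=JI$ and $x_j=Xa_j$, where $a_j=\Gamma^{-1/2}e_j$. The left side of (A.1) becomes $\|a\|^2$. With $R_l=B^TS_lB/J$, we have
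$$
\|R_l\|\le1,\qquad \rho_j(l)=a_j^TR_la_j/\|a_j\|^2.
$$

Let the columns of $U$ be an orthonormal basis of $\ker X^T$, and set
$$
\Omega=(X^T\Sigma^{-1}X)^{-1},\qquad W=\Sigma^{-1}X\Omega,\qquad M=U(U^T\Sigma U)^{-1}U^T.
$$
Then $\|\Omega\|=\omega$, $X^TW=I$, $W^T\Sigma W=\Omega$ and $W^T\Sigma U=0$. Both $\Sigma$ and $C$ are block diagonal in the basis $(W,U)$, so
$$
\Sigma^{-1}=W\Omega^{-1}W^T+M,\qquad C^{-1}=W(I+\Omega)^{-1}W^T+M.
$$
Taking $a=-W^Th$ in (A.1) gives
$$
\|W^Th\|^2\le\omega_r\,h^TMh,\qquad h\in\mathcal H_r. \tag{S.1}
$$
Put $g^*=(I+\Omega)^{-1}W^Tx$ and $\bar g=g^*/(x^TC^{-1}x)^{1/2}$. Then
$$
x^TC^{-1}x=g^{*T}(I+\Omega)g^*+x^TMx,\qquad \rho^*(x,l)=\bar g^TR_l\bar g,\qquad\|\bar g\|\le1. \tag{S.2}
$$

At a non-source voxel, (S.1) gives $\|\bar g\|^2\le\omega_r$, which proves the second claim. At $x_j$, rescale so that $\|a_j\|=1$. Then $\|g^*\|\le1$, $\|g^*-a_j\|\le\omega$ and $1-\omega\le x_j^TC^{-1}x_j\le1$. Hence
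$$
|\rho^*(x_j,l)-g^{*T}R_lg^*|\le\omega,\qquad |g^{*T}R_lg^*-\rho_j(l)|\le2\omega.\qquad\square
$$

### S.2 A decomposition of the output

Suppose $Y$ has rank $n$. Put $Z=YU=EU$, $N=EW$ and $F=YW=B+N$. Let $P$ project onto the orthogonal complement of the constant vector $\mathbf 1$ and the columns of $Z$. It depends only on the noise and has rank $m=J-n+q-1$. Set
$$
\theta=m/J=1-n/J+O(1/J),\qquad G=PF,\qquad H=G^TG/m.
$$

The column space of $Y$ is the orthogonal sum of those of $Z$ and $G$. The identity $Y^Ts=x$ gives $Z^Ts=U^Tx$ and $F^Ts=W^Tx$. Therefore
$$
s=s_0+Gg/m,\qquad s_0=Z(Z^TZ)^{-1}U^Tx,\qquad Hg=W^Tx-F^Ts_0. \tag{S.3}
$$
The indices are scale invariant, so we multiply $x$ by a positive number to make $m\|s\|^2=1$. With $\xi=\sqrt m\,\|s_0\|$, this reads
$$
g^THg+\xi^2=1. \tag{S.4}
$$

Write $x=\alpha x_j+h$ with $h\in\mathcal H_r$, taking $\alpha=0$ at a non-source voxel. Note that $\xi=0$ when $h=0$. All $O_p$ terms below are uniform over the normalized $x\in\mathcal L_r$.

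For fixed $w$ we have $\mathbb E\|Ew\|^2\le Jw^T\Sigma w$. Apply this to a $\Sigma$-orthonormal basis of $M\mathcal H_r$. Since $M\Sigma M=M$, we obtain $\|EMh\|^2=O_p(J)\,h^TMh$. The vector $EMh=YMh$ lies in the column space of $Z$, so
$$
h^TMh=s^TYMh=s_0^TEMh.
$$
By Cauchy–Schwarz, $h^TMh=O_p(J)\|s_0\|^2$. Together with (S.1), this yields
$$
W^Tx=\alpha a_j+O_p\big(\xi\sqrt{\omega_r/\theta}\big). \tag{S.5}
$$

### S.3 Moments of a randomly permuted projection

**Lemma 1** *Take an orthogonal projection of rank $m\ge1$ that annihilates $\mathbf 1$, and two unit vectors orthogonal to $\mathbf 1$. Let $P,v,v'$ be their images under one uniform random permutation of the $J\ge8$ coordinates. Let $b,b'\perp\mathbf 1$ be fixed, with $\sum b_t^4\le KJ$ and $\sum b_t'^4\le KJ$. Let $L$ be $L_l$ or $L_l^T$ with $l\ge1$, and put $\theta=m/J$. Then, with constants depending only on $K$:*

*(a) $\mathbb E(b^Tv)^2=O(1)$;*

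*(b) $\mathbb E(b^TPb'-\theta\, b^Tb')^2=O(m)$;*

*(c) $\mathbb E(b^TPLPb'-\theta^2b^TLb')^2=O(m^2/J)$;*

*(d) $\mathbb E(b^TPLv)^2=O(\theta)$;*

*(e) $\mathbb E(v^TLv')^2=O(1/J)$.*

*Proof.* By symmetry, $\mathbb EP=m(I-\mathbf 1\mathbf 1^T/J)/(J-1)$. The same formula holds for $vv^T$ with $m=1$. This proves (a), and shows that $\mathbb E\,b^TPb'=\theta\,b^Tb'+O(\theta)$.

*Expansion.* Each remaining first or second moment of a bilinear form is a sum over at most eight indices. Its terms contain fixed factors, which are entries of $b,b',L$. They also contain at most four permuted factors, which are entries of $P,vv^T,v'v'^T$. Group the terms by the partition $\sigma$ that records which indices are equal. The moment is then
$$
\sum_\sigma\frac{A_\sigma D_\sigma}{J(J-1)\cdots(J-|\sigma|+1)}. \tag{S.6}
$$
Here $A_\sigma$ sums the product of the fixed factors over all labelings of the blocks by distinct values. The sum $D_\sigma$ does the same for the permuted factors, and it is nonrandom.

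Form two multigraphs on the blocks. The first has an edge for each factor $L$, and has $a$ components, counting isolated vertices. The second has an edge for each permuted factor, and has $c$ components. We claim that
$$
A_\sigma=O(J^a),\qquad D_\sigma=O(m^c). \tag{S.7}
$$
In a component of the first graph, one label determines all the others. At most four factors $b,b'$ occur, so Hölder's inequality gives the first bound.

By Möbius inversion, $D_\sigma$ is a bounded linear combination of sums with unrestricted labels, taken over coarsenings of $\sigma$. Such sums factor over components, and coarsening does not increase $c$. It therefore suffices to bound the unrestricted sum for a connected graph by $m$.

That sum vanishes if a vertex has degree one, because every matrix annihilates $\mathbf 1$. Otherwise, sum out the loopless vertices of degree two one at a time, replacing two matrices by their product. Every resulting matrix has norm at most one and rank at most $m$. Its entries are thus bounded by one, and both its absolute diagonal sum and its squared Frobenius norm are at most $m$. Since there are at most four edges, one of three graphs remains.

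- One vertex with loops. The diagonal bound gives $m$.
- Two vertices joined by at least two edges. Cauchy–Schwarz and the Frobenius bound give $m$.
- Two vertices joined by one edge, each carrying loops. The sum is a bilinear form of norm at most one, evaluated at two vectors of squared norm at most $m$.

This proves (S.7). The term $\sigma$ of (S.6) is therefore $O(u_\sigma)$, where $u_\sigma=J^{a-|\sigma|}m^c$.

*Connected terms.* Since $L$ has zero diagonal, we discard partitions in which an $L$-edge is a loop. Suppose the union of the two graphs is connected. Consider the bipartite graph whose nodes are the $a+c$ components, with one edge for each block joining the two components that contain it. This graph is connected, so $a+c\le|\sigma|+1$. Hence $u_\sigma\le J\theta^c\le m$. If an $L$-edge is present, we also have $a\le|\sigma|-1$. In that case
$$
u_\sigma\le\theta\ \text{ if }c=1,\qquad u_\sigma\le m^2/J\ \text{ for every }c. \tag{S.8}
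$$

In (d) and (e), the union is always connected. In (e), all permuted matrices have rank one, so (S.8) with $m=1$ proves the claim.

In (d), there are three permuted edges. If they form at least two components, the component containing $vv^T$ has at most two edges. Its unrestricted sum is $0$, $\sum v_t^2$, $\sum v_t^2P_{tt}$ or $v^TPv$, and so is at most one. Consequently $D_\sigma=O(m^{c-1})$ when $c\ge2$; coarsenings with a single component contribute $O(m)$, which is within this bound. By (S.8), every term in (d) is $O(\theta)$.

*Variances in (b) and (c).* Let $u_*$ be $m$ in (b) and $m^2/J$ in (c). In the second moment, partitions that join the two copies of the form are connected, and contribute $O(u_*)$.

Every other partition is a disjoint union $\sigma=\sigma_1\sqcup\sigma_2$. The difference $A_{\sigma_1}A_{\sigma_2}-A_\sigma$ is a sum of terms $A_{\sigma'}$ in which blocks from the two copies have been merged. It is therefore $O(J^{a-1})$. Likewise, $D_{\sigma_1}D_{\sigma_2}-D_\sigma=O(m^{c-1})$. The denominators in (S.6) factor up to a relative error $O(1/J)$. Thus the term $\sigma$ differs from the corresponding term of the squared mean by
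$$
O(u_{\sigma_1}u_{\sigma_2}/m)=O(u_*^2/m)=O(u_*).
$$
Both variances are $O(u_*)$, which completes (b).

*Mean in (c).* Write the summand as $b_{t_1}P_{t_1t_2}L_{t_2t_3}P_{t_3t_4}b'_{t_4}$. Partitions with $c=1$ contribute $O(\theta)$. The partition $\{12\}\{34\}$ has $A_\sigma=b^TLb'$ and $D_\sigma=m^2+O(m)$, so it contributes $\theta^2b^TLb'+O(\theta)$.

In the other three partitions with $c=2$, index 1 or index 4 is a singleton. Sum over its label and use $b,b'\perp\mathbf 1$. This merges the singleton with another block, so $A_\sigma=O(J^{a-1})$ and the term is $O(\theta^2)$. The total bias is $O(\theta)$, and $\theta^2\le m^2/J$. $\square$

### S.4 Proofs of Theorem 1 and Corollary 1

By (B2), we may permute the rows of $E$ uniformly at random and condition on the unpermuted matrix. This permutes $P$, $PN$ and all the vectors $s_0$ jointly, and leaves $B$ fixed.

The columns of $PN$ and the vectors $s_0$, for $x\in\mathcal L_r$, span a subspace of $\mathbf 1^\perp$ of dimension at most $q+3$. Apply Lemma 1 to an orthonormal basis of this subspace and to the columns of $B$.

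Put $\epsilon=\omega_r/\theta+m^{-1/2}$, which tends to zero. Since $\|N\|^2=O_p(J\omega)$, parts (a) and (b) give
$$
H=I+O_p(\epsilon),\qquad F^Ts_0=O_p(\xi\sqrt\epsilon).
$$
By (S.3)–(S.5),
$$
g=\alpha a_j+O_p(\epsilon+\xi\sqrt\epsilon),\qquad\|g\|^2=1-\xi^2+O_p(\epsilon). \tag{S.9}
$$

Write $\sqrt m\,s=PBg/\sqrt m+y$. The vector $y$ lies in the above subspace and has norm $O_p(1)$. Parts (c), (d) and (e), applied to the three terms in turn, give
$$
\hat\rho(x,l)=\frac{g^TB^TPS_lPBg}{m}+\frac{2g^TB^TPS_ly}{\sqrt m}+y^TS_ly
=\theta\,g^TR_lg+O_p(J^{-1/2}).
$$
Hence $\sqrt{\mathrm{TAB}(x)/J}=\theta\Psi(g)+O_p(J^{-1/2})$, where
$$
\Psi(g)=\Big\{(J+2)\sum_{l=1}^{J_0}\frac{(g^TR_lg)^2}{J-l}\Big\}^{1/2}.
$$

At a non-source voxel, $\alpha=0$, so $\Psi(g)=O_p(\epsilon)$.

At $r_j$, put $\psi_j=\sqrt{\mathrm{LT}(r_j)/J}$. The function $\Psi(g)-\psi_j\|g\|^2$ vanishes on the line through $a_j$. It is Lipschitz on bounded sets, uniformly in $J$. Thus (S.9) gives
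$$
\Psi(g)=\psi_j(1-\xi^2)+O_p(\epsilon+\xi\sqrt\epsilon). \tag{S.10}
$$
For any $k>0$, we have $-\psi_j\xi^2+k\xi\sqrt\epsilon\le k^2\epsilon/(4\psi_j)$. The true orientation has $\xi=0$. Since $\psi_j$ is bounded below, $\max_x\Psi(g)=\psi_j+O_p(\epsilon)$. Both claims of the theorem now follow from $\theta\epsilon\le\omega_r+J^{-1/2}$.

For the corollary, note that
$$
\frac{1/n}{1-n/J}=\frac1n+\frac1{J-n}\to0.
$$
So the theorem applies at separated voxels, and the first assertion follows. Dividing by $1-n/J$ gives the rates. They tend to zero because $(J-n)/\sqrt n\to\infty$ implies $(J-n)/\sqrt J\to\infty$, as one sees by treating $J\le2n$ and $J>2n$ separately. $\square$

### S.5 Proof of Theorem 2

We use two standard facts. First, a 1-Lipschitz function of a uniform unit vector in dimension $d$ deviates from its mean by more than $u$ with probability at most $c_1e^{-c_2du^2}$, for absolute constants $c_1,c_2>0$ (Ledoux, 2001).

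Second, let $A$ be a nonsingular Wishart $W_k(\nu,V)$ matrix, and let $D$ be a fixed $k\times d$ matrix of rank $d$. Then
$$
(D^TA^{-1}D)^{-1}\sim W_d\{\nu-k+d,(D^TV^{-1}D)^{-1}\}
$$
(Muirhead, 1982, Theorem 3.2.11).

Put $\lambda=\log(2p)$ and $\delta=\sqrt{\lambda/m}\to0$. The bounds in this proof are uniform over the grid.

Since $W^T\Sigma U=0$, the matrices $N$ and $Z$ are independent. Thus $N^TPN\sim W_q(m,\Omega)$, and Lemma 1(a), (b) give
$$
H=I+\Omega+O_p(m^{-1/2}),\qquad B^TG/m=I+O_p(m^{-1/2}).
$$

For each voxel, map a fixed basis of $U^T\mathcal L_r$ by $Z(Z^TZ)^{-1}$ and apply Gram–Schmidt. Each resulting vector $v$ is uniform on the unit sphere of $\mathbf 1^\perp$ and independent of $N$. Hence $F^Tv$ has uniformly sub-Gaussian coordinates. A union bound gives $F^Ts_0=O_p(\delta)$.

Next, $Z^TZ\sim W_{n-q}(J-1,U^T\Sigma U)$. If $U^T\mathcal L_r$ has dimension $d\ge1$, choose a basis $D$ of it with $D^T(U^T\Sigma U)^{-1}D=I$. Then $\{D^T(Z^TZ)^{-1}D\}^{-1}\sim W_d(m+d,I)$. Chi-square tail bounds and a union bound give
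$$
\xi^2=x^TMx\,\{1+O_p(\delta)\}.
$$
If $d=0$, both sides vanish.

By (S.2)–(S.4), we obtain $g=g^*+O_p(\delta)$ and $x^TC^{-1}x=1+O_p(\delta)$. Consequently $B^Ts=\bar g+O_p(\delta)$.

Let $\mathcal V$ be the orthogonal complement of $\mathbf 1$ and the columns of $B$. Write $s/\|s\|=B\phi/\sqrt J+e$ with $e\in\mathcal V$. Then
$$
\phi=\sqrt\theta\,B^Ts=\sqrt\theta\,\bar g+O_p(\sqrt{\lambda/J}), \tag{S.11}
$$
$$
\hat\rho(x,l)=\phi^TR_l\phi+2\phi^TB^TS_le/\sqrt J+e^TS_le. \tag{S.12}
$$

The law of $Y$ is invariant under orthogonal maps of $\mathbb R^J$ that fix $\mathcal V^\perp$ pointwise. Apply an independent uniform map of this kind, and condition on the original $Y$. This leaves $\phi$ unchanged and rotates $e$.

For a uniform unit vector $u\in\mathcal V$, the mean of $B^TS_lu$ is zero. The mean of $u^TS_lu$ is $O(1/J)$, because $\operatorname{tr}S_l=0$. At each voxel, $e$ lies in a space of dimension at most three, on which linear and quadratic forms are controlled by their values at six unit vectors. Concentration and a union bound therefore make the last two terms of (S.12) $O_p(\sqrt{\lambda/J})$. With (S.2) and (S.11), this proves the uniform bound in (a).

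Under the further conditions in (a), Proposition 1 shows that $\mathrm{cTAB}/J\to0$ uniformly off the sources. It also shows that $\mathrm{cTAB}/J$ stays bounded below at the sources. This proves the localization claim.

For (b) and (c), take $p=1$. In both cases $\theta\|\bar g\|^2\to0$, so $\phi=o_p(1)$. By (S.11) and (S.12),
$$
\sqrt J\,\hat\rho(x,l)=\sqrt J\,\theta\rho^*(x,l)+\sqrt J\,u^TS_lu+o_p(1),
$$
where $u$ is uniform on the unit sphere of $\mathcal V$.

Represent $u$ as the normalized projection onto $\mathcal V$ of $z\sim N(0,I_J)$. Since $\mathcal V$ has bounded codimension,
$$
\sqrt J\,u^TS_lu=J^{-1/2}\sum_{t=1}^{J-l}z_tz_{t+l}+o_p(1).
$$
By the central limit theorem for finitely dependent sequences, these variables converge jointly to independent standard normals. By Proposition 1, $J\theta^2\sum_l\rho^*(x,l)^2$ tends to $0$ in (b) and to $\nu^2\psi^2$ in (c). $\square$

### S.6 Proof of Theorem 3

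Suppose two positive targets have ratio at least $1+u$, where $0<u\le1$. No number has relative error below $u/3$ for both. If the corresponding laws of the data are within total variation distance $1/3$, every estimator therefore has relative error at least $u/3$ with probability at least $1/3$ under one of them. The laws may be mixtures of models with a common target. A linear change of sensor coordinates lets us take $x_1=e_1$.

*The term $\bar\omega$.* Let the source have lag-one covariance $1/4$. Give it variance $1$ and take $\Sigma=\operatorname{diag}(\bar\omega,1,\dots,1)$. Alternatively, give it variance $1+\bar\omega/2$ and take $\Sigma=\operatorname{diag}(\bar\omega/2,1,\dots,1)$. The two laws of the data coincide. The ratio of the targets is $(1+\bar\omega/2)^2\ge1+\bar\omega$.

*The sampling term.* Put $k=(J-n+1)_+$ and $d=\min(1,\sqrt J/k)/32$. Let the source have variance one, with autocorrelation $\rho_0=1/4$ or $\rho_1=1/4+d$. The ratio of the targets is at least $1+8d$.

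Let the last $n-1$ sensors record a $J\times(n-1)$ standard Gaussian matrix $Z$. Let the noise in the first sensor be $Z\varphi+\sqrt{\bar\omega}\,\zeta$, where $\zeta\sim N(0,I_J)$ is independent of $Z$. Then $(e_1^T\Sigma^{-1}e_1)^{-1}=\bar\omega$ for every $\varphi$, so all these models belong to $\mathcal P$.

Give $\varphi$ the prior $N(0,\tau^2I)$. Conditionally on $Z$, the first sensor record is centered Gaussian with covariance
$$
K_i=(1+\bar\omega)I+2\rho_iS_1+\tau^2ZZ^T,\qquad i=0,1.
$$
Put $\Delta=K_1-K_0=2dS_1$. Then $\operatorname{tr}\Delta=0$, $\operatorname{tr}\Delta^2\le2d^2J$ and $\|K_0^{-1/2}\Delta K_0^{-1/2}\|\le1/8$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/8$, the conditional Kullback–Leibler divergence is at most
$$
\tfrac12\operatorname{tr}(K_0^{-1}\Delta K_0^{-1}\Delta).
$$

This trace is increasing in $K_0^{-1}$ for the positive semidefinite order. Moreover,
$$
K_0^{-1}\preceq(I/2+\tau^2ZZ^T)^{-1}\longrightarrow2P_0\qquad(\tau\to\infty),
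$$
where $P_0$ is a uniformly distributed projection of rank $k$. Write $P_0=\sum_{i\le k}u_iu_i^T$ for a uniform orthonormal frame. Then
$$
\mathbb E(u_i^T\Delta u_i)^2=\frac{2\operatorname{tr}\Delta^2}{J(J+2)},\qquad
\mathbb E(u_i^T\Delta u_{i'})^2\le\frac{\operatorname{tr}\Delta^2}{J(J-1)}\quad(i\ne i').
$$
By dominated convergence, the upper limit of the divergence between the two mixtures is at most
$$
2\,\mathbb E\operatorname{tr}(P_0\Delta P_0\Delta)\le8d^2k^2/J\le1/128.
$$
For large $\tau$, Pinsker's inequality makes their total variation distance less than $1/3$. Finally, $k\le2(J-n)$ if $J>n$, and $d=1/32$ otherwise. Taking the larger of the two lower bounds proves the first claim.

For any $\Sigma$, put $\sigma=\|x_1\|/\|\Sigma^{-1/2}x_1\|$. Choose an orthogonal matrix $O$ such that $\sigma O\Sigma^{-1/2}$ fixes $x_1$. This map sends the noise covariance to $\sigma^2I$, and preserves both $x_1^T\Sigma^{-1}x_1$ and the target. An invariant estimator has the same law in the two models, which proves the second claim. $\square$

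### S.7 Proof of Theorem 4

Rescale so that $\sigma_0=1$, and put $\eta=\{n(\log J)^{\kappa_0}/J\}^{1/2}$.

**Lemma 2** *Under (B3), if $\eta\to0$, then $\|E^TS_lE/J-1_{\{l=0\}}I\|=O_p(\eta)$ for $0\le l\le J_0$.*

*Proof.* First consider the noise without removal of its sample mean. Truncate every coordinate at $b=(\log J)^{2/\kappa_1}$. With probability tending to one, no observation changes. Second moments change by $O(e^{-c\log^2J})$, which is negligible since $n\le J$.

Let $V_t$ be the symmetric part of the truncated product $\varepsilon(t)\varepsilon(t+l)^T$, minus its mean. Then $\|V_t\|\le2nb^2$. The inequality
$$
\{(yz^T+zy^T)/2\}^2\preceq(\|z\|^2yy^T+\|y\|^2zz^T)/2
$$
also gives $\|\mathbb EV_t^2\|=O(nb^2)$.

Set $k=J_0+\lceil(\log J)^{3/\kappa_2}\rceil$ and $d=\lceil\log J\rceil$. Let $V$ be the sum of the $V_t$ over one residue class modulo $k$. Let $V^*$ be the corresponding sum of independent copies.

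Expand $\mathbb E\operatorname{tr}V^{2d}$ into at most $(nJ)^{2d}$ expectations of products of entries, each entry being bounded by $2b^2$. Group the factors by time. Apply repeatedly the inequality $|\operatorname{cov}(f,f')|\le4\alpha\|f\|_\infty\|f'\|_\infty$ of Ibragimov (1962), where $\alpha$ is the mixing coefficient between $f$ and $f'$. This gives
$$
|\mathbb E\operatorname{tr}V^{2d}-\mathbb E\operatorname{tr}(V^*)^{2d}|\le8d\,(2nJb^2)^{2d}e^{-\tau_2\log^3J}\to0.
$$

For independent centered symmetric $n\times n$ summands of norm at most $R$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that
$$
\Pr(\|V^*\|\ge u)\le2n\exp\{-u^2/(2v+2Ru/3)\},\qquad v=\Big\|\sum_t\mathbb EV_t^2\Big\|.
$$
Here $R=2nb^2$ and $v=O(Jnb^2)$. Integrating the tail, and using $n^{1/d}=O(1)$, we find
$$
\{\mathbb E\operatorname{tr}(V^*)^{2d}\}^{1/(2d)}=O(\sqrt{dv}+dR)=O(db^2\sqrt{nJ}).
$$
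By Minkowski's inequality over the $k$ classes, $\|\sum_tV_t\|=O_p(kdb^2\sqrt{nJ})=O_p(J\eta)$.

In particular, the noise matrix has norm $O_p(\sqrt J)$. Removing its column means changes it by a matrix of norm $O_p(\sqrt n)$. The products in the lemma thus change by $O_p(\sqrt{n/J})$. $\square$

We now prove the theorem. Put $\epsilon=n/J+\omega_r$. By Lemma 2, all singular values of $E$ and $Z$ are $\sqrt J\{1+o_p(1)\}$. Since $\|W\|^2=\omega$, we have $\|N\|=O_p(\sqrt{J\omega})$. Condition (B4) gives
$$
\|B^TS_ly\|=O_p(\sqrt n)\|y\|\quad\text{uniformly for $y$ in the column space of }E. \tag{S.13}
$$

Let $Q$ project onto the column space of $Z$. By (S.13), $\|QF\|=O_p(\sqrt{J\epsilon})$. The matrix $G-B=N-QF$ also has norm $O_p(\sqrt{J\epsilon})$. Its columns, and $s_0$, lie in the column space of $E$. Applying (S.13) again gives, for $0\le l\le J_0$,
$$
G^TS_lG/m=R_l+O_p(\epsilon),\qquad \|G^TS_ls_0\|+\|F^Ts_0\|=O_p(\xi\sqrt\epsilon).
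$$
In particular, $H=I+O_p(\epsilon)$. Hence $Y$ has rank $n$ with probability tending to one, and (S.9) holds with the present $\epsilon$. Using Lemma 2 for $s_0^TS_ls_0$, we obtain
$$
\hat\rho(x,l)=g^TR_lg+O_p(\epsilon+\xi\sqrt\epsilon+\xi^2\eta),\qquad 1\le l\le J_0.
$$

At a non-source voxel this is $O_p(\omega_r+\eta)$ for all orientations, which proves the second claim. At $r_j$, the argument for (S.10) gives
$$
\sqrt{\mathrm{TAB}(x)/J}=\psi_j(1-\xi^2)+O_p(\epsilon+\xi\sqrt\epsilon+\xi^2\eta). \tag{S.14}
$$
Since $\eta\to0$, maximizing as in Section S.4 proves the first claim for $\mathrm{TAB}_{\max}$.

It remains to treat the SAM orientation. Under the normalization (S.4), maximizing SAM is the same as minimizing $\|w\|$. By (S.3), there is a vector $z$ such that
$$
w=Wg/m+Uz,\qquad s_0=QFg/m+Zz.
$$
The two parts of $w$ are orthogonal because $\Sigma=I$.

At the true orientation $s_0=0$, so $\|z\|=O_p(\sqrt\epsilon/J)$ and hence $\|w\|=O_p(\sqrt\epsilon/J)$. At a SAM maximizer, therefore, $\|z\|\le\|w\|=O_p(\sqrt\epsilon/J)$. The formula for $s_0$ then gives $\xi=O_p(\sqrt\epsilon)$. Substitution in (S.14) completes the proof. $\square$
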